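# What Do the Discarded Frequencies Cost? A Topological $\log L$ Term in the Representation Cost of Deep CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen & Jacot (2024) bounded the squared parameter norm $R$ that a depth-$L$ CNN needs to represent a function by $L$ times its Convolutional Bottleneck (CBN) rank, plus a constant. They proposed the expansion $R=LR^{(0)}+R^{(1)}+o(1)$. We show that a term of order $\log L$ is missing, and we compute its coefficient.

Take signals of prime length, any invertible pooling, and any equivariant piecewise linear function on a polyhedral domain with some non-constant output. The optimal cost on the non-constant frequencies is then $\mu\,(L+2(N-1)\log L)+O(\log\log L)$, where $\mu$ is the price of the cheapest such frequency and $N$ is a Borsuk–Ulam genus. An analogous formula holds for injective functions at prime-power lengths. In both cases, if a rank condition also fixes the cost of the constant frequency, then
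$$R=LR^{(0)}+2\big(\mathrm{Rank}_{\rm CBN}-R^{(0)}\big)\log L+O(\log\log L).$$
We also obtain matching bounds for aperiodic signals of any length under suitable low-pass pooling. Finally, we prove a bottleneck structure in the weights and pre-activations, and show that the weights outside the bottleneck have size $L^{-1/2+o(1)}$ when $N\ge2$.

## 1. Introduction

A Convolutional Neural Network (CNN) trained with weight decay prefers functions that it can represent with a small parameter norm. The smallest such squared norm is the representation cost. For linear networks this cost is well understood: it favors low rank and sparsity in the Fourier domain (Gunasekar et al., 2018; Dai et al., 2021).

For fully connected ReLU networks, Jacot (2023a) proved that the cost per layer lies asymptotically between the Jacobian rank and the bottleneck rank. Jacot (2023b) then studied a correction of constant order. Related leading-order bounds are now known for ResNets (Boix-Adsera, 2025) and for Lipschitz targets (Ongie & Parhi, 2026).

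The closest work to ours is Wen & Jacot (2024), who treat CNNs with pooling. Their Theorem 3.1 states that $R\le L\,\mathrm{Rank}_{\rm CBN}+O(1)$, and they pair it with lower bounds based on the Jacobian. They conjecture that $R^{(0)}=\lim R/L$ equals the CBN rank, and interpret $R^{(1)}=\lim(R-LR^{(0)})$ as a measure of regularity.

Jacobians see only local information, while equivariance also imposes global constraints. For example, Dym et al. (2024) show that topology can rule out a continuous choice of one point in each orbit. In this paper we measure what such an obstruction costs in parameter norm.

### 1.1 A Logarithmic Term in the Bottleneck

The Borsuk–Ulam theorem can force every layer to use at least $N$ non-constant Fourier coordinates. The CBN rank charges each of them $L$ times its price. We show that the right charge is $L$ for the first one and $2\log L$ for each of the others.

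- We construct networks that achieve this cost and represent the target exactly (Theorem 3.3).
- We prove a lower bound with the same constant $2$. It holds at any width and needs no differentiability (Theorem 3.4).
- The two bounds determine the cost on the non-constant frequencies up to $O(\log\log L)$ for three classes of problems, including every target at prime length (Theorem 3.5).
- Under a rank condition we obtain the two-term expansion of the full cost. In particular $R^{(1)}$ can be infinite, even for two pixels without pooling (Corollary 3.6).
- We prove a bottleneck structure in the pre-activations that allows pooling and needs no assumption on the learning rate. We also bound the residual weights from both sides (Theorem 4.1).

## 2. Preliminaries

We use the architecture of Wen & Jacot (2024), written in Fourier coordinates.

### 2.1 Convolution in Fourier Form

A signal $x\in\mathbb R^{n\times c}$ has $n\ge2$ pixels, indexed modulo $n$, and $c$ channels. The translation is $(\tau x)_i=x_{i+1}$. The period $\mathrm{per}(x)$ is the least $d\ge1$ with $\tau^dx=x$. Signals of period $1$ are called *constant*.

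Let $\omega=e^{2\pi i/n}$. A *frequency* is an integer $0\le t\le n/2$, standing for the pair $\pm t$. Its *order* is the order of $\omega^t$. Put $\mathbb K_t=\mathbb R$ if the order is $1$ or $2$, and $\mathbb K_t=\mathbb C$ otherwise. The coordinates
$$x^{(t)}=\sqrt{\dim_{\mathbb R}\mathbb K_t/n}\;\sum_j\omega^{-jt}x_j\in\mathbb K_t^{\,c}$$
are isometric, and $(\tau x)^{(t)}=\omega^tx^{(t)}$. A convolution $A$ with full-size filters is an arbitrary family of matrices $A^{(t)}$ over $\mathbb K_t$, one for each frequency.

### 2.2 Network Parameterization

The pooling $M$ multiplies frequency $t$ by a scalar $\tilde m_t\neq0$. With $\alpha_0(x)=x$ and $\sigma=\mathrm{ReLU}$, a network with convolutions $W_\ell$ and biases $b_\ell$ computes
$$y_\ell=M(W_\ell\alpha_{\ell-1}+\mathbf 1b_\ell^T),\qquad \alpha_\ell=\sigma(y_\ell).$$
The last layer has no pooling and no nonlinearity, so the output is $f_\theta=M^{-1}y_L$. The numbers of hidden channels are finite but unrestricted.

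Write $A_\ell=MW_\ell$. Then
$$\|W_\ell\|_F^2=\sum_t\mu_t\|A_\ell^{(t)}\|_F^2,\qquad \mu_t=\frac{\dim_{\mathbb R}\mathbb K_t}{|\tilde m_t|^2}.$$
We call $\mu_t$ the *price* of $t$. For $d\mid n$, let $\mu_{[d]}$ be the lowest price of a frequency of order $d$.

### 2.3 Representation Cost

Throughout, $\Omega$ is a translation-invariant compact polyhedron, that is, a finite union of polytopes. The set of its constant signals is $\Omega_-$. The target $f$ is translationally equivariant and piecewise linear (TEPL). All piecewise linear (PL) maps are continuous and have finitely many pieces.

We split $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$ into
$$\|\theta\|_\sim^2=\sum_\ell\sum_{t\ne0}\mu_t\|A_\ell^{(t)}\|_F^2\qquad\text{and}\qquad\|\theta\|_0^2=\|\theta\|^2-\|\theta\|_\sim^2 .$$
Let $R(f;\Omega,L)$ and $R_\sim(f;\Omega,L)$ be the infima of $\|\theta\|^2$ and $\|\theta\|_\sim^2$ over depth-$L$ networks that equal $f$ on $\Omega$.

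The CBN rank is the minimum of $\sum_t\mu_tn_t$ over TEPL factorizations $f=H\circ\Gamma$. Here $n_t$ counts the coordinates of $\Gamma^{(t)}$ that are not identically zero on $\Omega$.

The depth $L$ is always large. Constants may depend on $n$, $M$, $f$, $\Omega$ and a chosen factorization, but never on $L$ or $\theta$.

## 3. Large Depth Representation Cost

A signal is described by its orbit under translations and by its position in that orbit. The orbit can be stored in constant channels. The position needs a non-constant coordinate, and topology may force any single such coordinate to vanish at some input.

### 3.1 Genus and Carriers

**Definition 3.1.** Let $1<d\mid n$, and let $\mathbb K=\mathbb R$ if $d=2$ and $\mathbb K=\mathbb C$ otherwise. The *genus* $\mathrm{gen}_d(X)$ of an invariant set $X$ is the least $N$ for which there is a continuous map $\psi:X\to\mathbb K^N\setminus\{0\}$ with $\psi(\tau x)=e^{2\pi i/d}\psi(x)$. The empty set has genus $0$.

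This invariant is classical (Conner & Floyd, 1960; Vick, 1969). Raising coordinates to suitable powers shows that it does not change if each coordinate uses its own primitive $d$-th root of unity.

**Definition 3.2.** A *carrier* of frequency $t\ne0$ and size $N\ge1$ is a PL map $g:\Omega\to\mathbb K_t^N$ with $g(\tau x)=\omega^tg(x)$. A *carrier factorization* of $f$ consists of finitely many carriers $g=(g_i)_i$ and an invariant PL map $u:\Omega\to\mathbb R^k$ such that:

- (i) if $u(x)=u(x')$, then $(f,g)(x')=(f,g)(\tau^jx)$ for some $j$;
- (ii) if $g(\tau^jx)=g(x)$, then $f(\tau^jx)=f(x)$.

This extends the decomposition that Wen & Jacot (2024, Section 5) give on translationally unique domains, which uses one non-constant channel.

Every factorization $f=H\circ\Gamma$ yields a carrier factorization. Take the non-constant coordinates of $\Gamma$ as carriers, and let $u$ be $\Gamma$ followed by a map that separates the orbits of $\Gamma(\Omega)$. By Lemma D.1, $k=2\dim\Gamma(\Omega)+1$ is enough.

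Define
$$\Phi_L(N)=L+2(N-1)\log L\quad(N\ge1),\qquad \Phi_L(0)=0 .$$

**Theorem 3.3 (upper bound).** *Suppose $f$ has a carrier factorization with $k$ invariant coordinates and carriers of frequencies $t_i$ and sizes $N_i$. Then $f$ is represented on $\Omega$ by a depth-$L$ network with*
$$\|\theta\|_0^2\le\mu_0kL+C\log\log L,\qquad \|\theta\|_\sim^2\le\sum_i\mu_{t_i}\Phi_L(N_i)+C\log\log L .$$

*Sketch; the proof is in Appendix A.* Each layer passes one coordinate of a carrier with weight about $1$, and the others with weight about $L^{-1/2}$. An input at which the strong coordinate vanishes must take the weak route twice, so it loses a factor of about $L$.

We move the zero set from layer to layer by following the polynomial $\sum_{j<N}z_j\ell^j$, where $z$ is the value of the carrier. This polynomial has at most $N-1$ roots, so the total loss is about $L^{N-1}$. Undoing that loss gradually costs $2(N-1)\log L$ times the price. $\square$

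No network can avoid this loss. Let $k^-=\dim f(\Omega_-)$, with $k^-=0$ if $\Omega_-$ is empty.

**Theorem 3.4 (lower bound).** *Every depth-$L$ network representing $f$ satisfies the following.*

1. $\|\theta\|_0^2\ge\mu_0k^-L-C$.
2. *Let $d'\mid d\mid n$ with $d'<d$, and let $\mathcal F$ be the set of frequencies whose order divides $d$ but not $d'$. Assume that every cheapest frequency in $\mathcal F$ has order $d$. Put $X=\{x\in\Omega:\tau^dx=x,\ \tau^{d'}f(x)\ne f(x)\}$. Then for each integer $0\le h<\mathrm{gen}_d(X)$,*
$$\sum_\ell\sum_{t\in\mathcal F}\mu_t\|A^{(t)}_\ell\|_F^2\ \ge\ \mu_{[d]}\big(L+2h\log L-2h\log\log L\big)-C .$$

The proof is in Appendix B.

### 3.2 Finite Depth Correction

Let $q=p^j>1$ range over all prime powers dividing $n$. Define
$$X_q^+=\{x\in\Omega:\ q\mid\mathrm{per}f(x),\ \ pq\nmid\mathrm{per}f(x)\},\qquad X_q^-=\{x\in X_q^+:\tau^qx=x\},$$
and $N_q^\pm=\mathrm{gen}_q(X_q^\pm)$. These numbers are finite by Lemma D.2. We single out three cases.

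- **(a)** $n$ is prime, and $f$ and $M$ are arbitrary.
- **(b)** $n$ is a prime power, $f$ is injective, and $M$ is arbitrary.
- **(c)** $n$ is arbitrary, $f(x)$ is constant whenever $\mathrm{per}(x)<n$, and every cheapest nonzero frequency has order $n$.

Case (c) contains case (a). Its condition on the pooling holds if $|\tilde m_t|$ is strictly decreasing and, for even $n\ge4$, $2|\tilde m_{n/2}|^2<|\tilde m_1|^2$.

In cases (a) and (b) we have $X_q^-=X_q^+$; for (b), note that injective equivariant maps preserve periods. We then write $N_q$ for the common genus and set
$$S_L=\sum_q\mu_{[q]}\Phi_L(N_q).$$
In case (c) we set $S_L=\mu_{[n]}\Phi_L(N)$, where $N=\mathrm{gen}_n\{x\in\Omega:f(x)\text{ is not constant}\}$.

Let $k^+$ be the least $k$ in a carrier factorization that has one carrier, of the stated price and size, for each nonzero term of $S_L$.

**Theorem 3.5 (main theorem).** *For all $n$, $M$ and $f$,*
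$$\sum_q\mu_{[q]}\Phi_L(N_q^-)-C\log\log L\ \le\ R_\sim(f;\Omega,L)\ \le\ \sum_q\mu_{[q]}\Phi_L(N_q^+)+C\log\log L .$$
*In each of the cases (a), (b) and (c),*
$$R_\sim(f;\Omega,L)=S_L+O(\log\log L).$$
*In these cases we also have $k^-\le k^+\le2\dim\Omega+1$ and*
$$\mu_0k^-L+S_L-C\log\log L\ \le\ R(f;\Omega,L)\ \le\ \mu_0k^+L+S_L+C\log\log L .$$

*Proof.* For each $q$ with $N_q^-\ge1$, apply Theorem 3.4 with $(d,d')=(q,q/p)$ and $h=N_q^--1$. Then $\mathcal F$ consists of the frequencies of order exactly $q$, so the assumption on prices holds, and $X=X_q^-$. These sets of frequencies are disjoint, so the bounds add. In case (c), use $(d,d')=(n,1)$ instead. Part 1 of Theorem 3.4 then gives the lower bound on $R$.

For the upper bounds, note that $X_q^+$ is the difference of the preimages under $f$ of two nested invariant subspaces. If it is nonempty, Lemma D.2 gives a carrier $g_q$ of size $N_q^+$, at the cheapest frequency of order $q$, with no zero on $X_q^+$.

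Suppose $g(\tau^jx)=g(x)$. Then every maximal prime-power divisor of $\mathrm{per}f(x)$ divides $j$, which proves (ii). In case (c), use one carrier of order $n$ that is nonzero wherever $f(x)$ is not constant. Lemma D.1 gives an orbit-separating $u$ with $k=2\dim\Omega+1$, which satisfies (i). Theorem 3.3 now gives the upper bounds.

Finally, (i) implies that $f|_{\Omega_-}$ factors through $u$. Hence $k^-\le k^+$. $\square$

**Example (all signals).** Let $f$ be the identity on $[0,1]^{n\times c}$, with $n$ a prime power. Then $N_2=c$ if $n$ is even, and $N_q=c\,\varphi(q)/2$ for $q>2$, where $\varphi$ is Euler's function.

Indeed, the coordinates of order $q$ do not all vanish on $X_q^+$, which gives the upper bound. Conversely, $X_q^+$ contains a small sphere in these coordinates around a constant signal. An equivariant map between spheres with free $\mathbb Z_q$-actions cannot lower the dimension (Dold, 1983). For an odd prime $n$ we get
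$$R_\sim(\mathrm{id};[0,1]^{n\times c},L)=\mu_{[n]}\big(L+(c(n-1)-2)\log L\big)+O(\log\log L).$$

When the bounds on the constant frequency match, the CBN rank determines the second term of the full cost.

**Corollary 3.6.** *Assume (a) or (b), and $k^-=k^+=k$. Then*
$$R^{(0)}=\mu_0k+\sum_{q:N_q\ge1}\mu_{[q]},\qquad \mathrm{Rank}_{\rm CBN}=\mu_0k+\sum_q\mu_{[q]}N_q,$$
$$R(f;\Omega,L)=LR^{(0)}+2\big(\mathrm{Rank}_{\rm CBN}-R^{(0)}\big)\log L+O(\log\log L).$$
*Moreover, $R-LR^{(0)}$ is bounded if $R^{(0)}=\mathrm{Rank}_{\rm CBN}$, and tends to $+\infty$ otherwise.*

*Proof.* By (i) and (ii), the pair $(u,g)(x)$ determines $f(x)$. With Lemma D.1, this gives the upper bound on the CBN rank.

Conversely, let $f=H\circ\Gamma$. On $X_q^-$ the signal $\Gamma(x)$ has period exactly $q$, so its coordinates of order $q$ have no common zero. Hence there are at least $N_q$ of them. On $\Omega_-$ the signal $\Gamma(x)$ is constant, so $\Gamma$ needs at least $k^-$ coordinates of frequency $0$. This proves the formula for the CBN rank, and the expansion follows from Theorem 3.5.

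If all $N_q\le1$, the error is $O(1)$ by Theorem 3.4 with $h=0$ and by Remark A.5. $\square$

The condition $k^-=k^+$ holds, for example, when $\Omega$ is the disjoint union of two parts: a $k$-dimensional cube of constant signals on which $f$ is injective, and any invariant polyhedron of dimension below $k/2$. By Lemma D.1, the orbit space of the second part embeds in $\mathbb R^k$ away from the cube.

**Example (two pixels).** Take $n=c=2$, no pooling, and
$$\Omega=\{x^{(0)}\in[0,1]^2,\ x^{(1)}=0\}\ \cup\ \{x^{(0)}=0,\ \|x^{(1)}\|_\infty=1\}.$$
The orbit space is a square together with a disjoint loop, so $k^\pm=2$ for the identity. An odd real function on the second part has a zero, so $N_2=2$. The CBN rank is therefore $4$, and
$$R(\mathrm{id};\Omega,L)=3L+2\log L+O(\log\log L).$$

**Remark 3.7.** We do not use the pooling-weighted Jacobian bound of Wen & Jacot (2024, Theorem 3.2, part 2). Its proof differentiates the network at a constant input, where the ReLUs of our construction sit at their kinks. Without a further hypothesis that bound fails. For the identity on $[0,1]^{2\times2}$ with $\mu_0=1$, it would give $R^{(0)}\ge2+2\mu_1$. Theorem 3.5 gives $\limsup R/L\le9+\mu_1$, which is smaller when $\mu_1>7$.

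## 4. Bottleneck Structure in Weights and Pre-Activations

The slack in the lower bound also describes nearly optimal networks. Assume case (c), and let $Q$ be the projection onto the non-constant frequencies.

Let $s_\ell$ be the largest singular value among the blocks $A_\ell^{(t)}$ with $t\ne0$, attained at frequency $t_\ell$. Its singular vectors define isometries $U_\ell,V_\ell$ from $\mathbb K_{t_\ell}$ into the signal spaces, and we write
$$MW_\ell Q=s_\ell U_\ell V_\ell^T+E_\ell .$$

**Theorem 4.1.** *Assume (c) with $N\ge1$. Let $\theta$ represent $f$, and put $\Delta=\|\theta\|_\sim^2/\mu_{[n]}-L$.*

1. *The weights satisfy $\sum_\ell\|MW_\ell Q-U_\ell V_\ell^T\|_F^2\le2\Delta+C$.*
2. *For every $x\in\Omega$ with $f(x)$ not constant, the pre-activations satisfy*
$$\sum_\ell\frac{\mathrm{dist}(Qy_\ell(x),\mathrm{Im}\,U_\ell)^2}{\|Qy_\ell(x)\|^2}\le6\Delta+12\log\frac{\|Qx\|}{\|QMf(x)\|}.$$
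3. *Suppose $N\ge2$ and $\Delta\le(2(N-1)+o(1))\log L$ along a sequence of networks. For each $\eta>0$, all but $O(L/\log L)$ layers satisfy*
$$L^{-1/2-\eta}\le\|E_\ell\|_F\le L^{-1/2+\eta}.$$

The proof is in Appendix C. If $k^-=k^+$, the hypothesis on $\Delta$ in part 3 holds for all networks whose cost is within $o(\log L)$ of $R$.

Theorem 4.2 of Wen & Jacot (2024) controls activations for balanced networks without pooling, under a bound on the neural tangent kernel. Part 2 controls the relative error instead and needs none of these assumptions. Part 3 shows that the weights outside the bottleneck cannot decay faster than $L^{-1/2-o(1)}$.

## 5. Limitations and Discussion

We determine the full cost only when $k^-=k^+$. Otherwise a gap of $\mu_0(k^+-k^-)L$ remains on the constant frequency, like the gap between the Jacobian and bottleneck ranks of fully connected networks. In that situation the CBN upper bound or the unweighted Jacobian lower bound may be better than ours at leading order.

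Outside cases (a)–(c), the genera $N_q^-$ and $N_q^+$ can differ, and we do not know the sharp coefficient. We also do not know whether the $\log\log L$ error is necessary.

Our networks use full-size filters and a number of channels polynomial in $L$. We make no claim that gradient descent finds them.

## 6. Conclusion

When topology forces a CNN to keep several non-constant coordinates, the network can shrink all but one per carrier to size about $L^{-1/2}$. Each shrunken coordinate then costs $2\log L$ times its price, and in cases (a)–(c) this is optimal. The first correction to the large-depth cost can therefore be unbounded, with a coefficient given by a topological invariant of the task.

## Impact Statement

This paper contains mathematical results only, and we foresee no direct societal consequences.

---

## A. Upper Bound on the Representation Cost

As in Jacot (2023a) and Wen & Jacot (2024), the network consists of an encoder, a long middle part and a decoder. Shift $u$ so that $u\ge0$ on $\Omega$. In the middle part, $k$ *backbone* channels hold the constant signals $u(x)$, at cost $\mu_0k$ per layer.

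Each carrier has its own channels. We therefore fix one carrier $g$, of frequency $t$ and size $N=h+1$, and write $\mathbb K=\mathbb K_t$. We first build a block of $T$ layers, for large $T$, and set
$$\delta=\frac1{\sqrt T\log T}.$$

We use functions $\gamma$ of a unit vector $z\in\mathbb K^N$, which may depend on $T$ and on further indices. Call $\gamma$ *tame* if $|\gamma|\le T^C$ and $|\gamma(z)-\gamma(z')|\le T^C|z-z'|^{1/C}$, with $C$ independent of $T$ and the indices. Call it *phase-invariant* if $\gamma(\zeta z)=\gamma(z)$ for all unit scalars $\zeta\in\mathbb K$. For $z\ne0$ we write $\gamma(z)=\gamma(z/|z|)$.

### A.1 Moving the Zero Set

The next lemma is a quantitative form of the familiar moment-curve argument (see Matoušek, 2003).

**Lemma A.1.** *There are tame $\mathbb K$-valued functions $a_1,\dots,a_T$ and $G_1,\dots,G_{T-1}$, all of modulus at most $1$, such that $a_\ell(\zeta z)=\zeta a_\ell(z)$ for unit $\zeta$, each $G_\ell$ is phase-invariant, and at every $z$:*

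1. $\prod_\ell|G_\ell|\ge\delta^{2h}$;
2. *$|G_\ell-a_\ell\overline{a_{\ell+1}}|\le3h\delta$, and this difference is nonzero for at most $2h$ values of $\ell$.*

*Proof.* For $h=0$ take $a_\ell=z$ and $G_\ell=1$. Assume $h\ge1$.

*One root.* For $s\in\mathbb C$ define
$$\psi(s)=(1-|\mathrm{Re}\,s|)_+\min\{1,(2-|\mathrm{Im}\,s|)_+\},\qquad \chi(s)=\min\{1,\mathrm{dist}(s,[-1,0])/\delta\},$$
$$a(s)=\frac{\delta^{\psi(s)}\,s}{\max\{|s|,\delta\}},\qquad G(s)=\delta^{\psi(s)+\psi(s+1)}\exp\Big(i\chi(s)\,\mathrm{Arg}\frac s{s+1}\Big).$$
The principal argument is smooth off $[-1,0]$, with gradient at most $2/\mathrm{dist}(s,[-1,0])$. On the segment we set the exponential to $1$. Thus $a$ and $G$ are $O(1/\delta)$-Lipschitz. Both commute with complex conjugation.

If $\chi(s)=1$, then $G(s)=a(s)\overline{a(s+1)}$. If $\chi(s)<1$, then $\psi(s)+\psi(s+1)\ge1-\delta$. In that case both $G(s)$ and $a(s)\overline{a(s+1)}$ have modulus at most $\delta^{1-\delta}\le\frac32\delta$.

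For any $\varrho\in\mathbb C$, at most two integers $\ell$ have $\chi(\ell-\varrho)<1$. Also $\sum_{\ell\in\mathbb Z}\psi(\ell-\varrho)\le1$, so $\prod_\ell|G(\ell-\varrho)|\ge\delta^2$.

For a unit vector $\xi=(\xi_0,\xi_1)\in\mathbb C^2$ with root $\varrho=-\xi_0/\xi_1$, put
$$a^\circ_\ell(\xi)=\frac{\xi_1}{|\xi_1|}\,a(\ell-\varrho),\qquad G_\ell^\circ(\xi)=G(\ell-\varrho).$$
When $|\varrho|\ge T+3$, these equal $(\xi_0+\xi_1\ell)/|\xi_0+\xi_1\ell|$ and $a^\circ_\ell\overline{a^\circ_{\ell+1}}$, and $|\xi_0+\xi_1\ell|\ge1/T$. These formulas extend the definition to $\xi_1=0$. When $|\varrho|\le T+4$, we have $|\xi_1|\ge1/(T+5)$. Hence both functions are $T^{O(1)}$-Lipschitz on $S^3$.

*Several roots.* Factor $\sum_{j=0}^hz_js^j$ as a positive multiple of $\prod_{i=1}^h(\xi^i_0+\xi^i_1s)$, with each $\xi^i\in S^3$. The factors are unique up to the compact group $\mathcal G$ generated by permutations and by phases with product $1$. So
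$$a_\ell(z)=\prod_ia_\ell^\circ(\xi^i),\qquad G_\ell(z)=\prod_iG_\ell^\circ(\xi^i)$$
are well defined and transform correctly under phases. They commute with conjugation, so they are real when $z$ is real. Properties 1 and 2 follow from the one-root estimates, since all factors have modulus at most $1$.

For tameness we use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|^m\le C|F_2|$ for some $m$ and $C$.

Apply it on $(S^3)^h\times(S^3)^h$, with $F_1$ the distance between the $\mathcal G$-orbits of two factorizations and $F_2=|z-z'|$. Neither function depends on $T$. Together with the Lipschitz bounds above, this proves tameness. $\square$

### A.2 Gates

A *gate* multiplies a frequency-$t$ coordinate by a *level* in $[0,1]$ that depends on the input. Invariant gates acting on equivariant features are a standard architectural idea (Weiler et al., 2018). Here we need to build them from ReLUs at negligible cost.

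**Lemma A.2.** *Suppose each of $T$ layers has $O(\log T)$ gates, with tame phase-invariant levels. Let $J=T^{h+4}$. There are constants $C_1,D$ for which the gates can be implemented with the following properties, provided the backbone starts $D$ layers earlier.*

1. *If $g(x)\neq0$, a gate of level $\gamma$ sends each $v\in\mathbb K$ with $|v|\le T^{-C_1}|g(x)|$ to within $4|v|/J$ of $\gamma(g(x))\,v$. For every $x$, it sends $0$ to $0$.*
2. *A matrix $F$ from the gate outputs of one layer to the gate inputs of the next costs $\mu_t\|F\|_F^2$.*
3. *All other added parameters contribute $O(1)$ to $\|\theta\|_0^2$ and nothing to $\|\theta\|_\sim^2$.*

*Proof.* A gate consists of $J$ channels. Each receives $v/\sqrt J$ on frequency $t$, plus a constant offset. The output of the gate is $1/\sqrt J$ times the sum of their frequency-$t$ coordinates after the ReLU. This splitting is isometric, which gives property 2.

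A channel contributes $v/J$ if its offset is at least $|v|$, and $0$ if its offset is at most $-|v|$. It always contributes at most $|v|/J$ in modulus, because $\sigma$ is $1$-Lipschitz and maps constant signals to constant signals.

To define the offsets, use the polyhedral norm $\|z\|_*=\max_j\|\omega^{jt}z\|_\infty$, taken in real coordinates. Put
$$r(x)=\|g(x)\|_*,\qquad \phi(x,y)=\min_j\|\omega^{jt}g(x)-y\|_*,$$
with $y$ in a fixed large box. By (i) and Lemma D.1, these are fixed PL functions of $u(x)$ and of $(u(x),y)$ respectively.

By tameness, choose $\varepsilon=T^{-O(1)}$ so that every level varies by less than $1/J$ over distance $2\varepsilon$ on the unit sphere of $\|\cdot\|_*$. Let $\mathcal W$ be an $\varepsilon$-net of this sphere, of size $T^{O(1)}$. For a gate of level $\gamma$ and $1\le j\le J$, set
$$o_j(x)=\sum_{w\in\mathcal W}\mathrm{sign}\big(\gamma(w)-j/J\big)\ \sigma\big(2\varepsilon r(x)-\phi(x,r(x)w)\big).$$

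Suppose $g(x)\ne0$. At least one ReLU term is at least $\varepsilon r(x)$. By phase invariance, every nonzero term has $|\gamma(w)-\gamma(g(x))|<1/J$. Therefore
$$o_j\ge\varepsilon r\ \text{ if }\ j\le J\gamma(g(x))-1,\qquad o_j\le-\varepsilon r\ \text{ if }\ j\ge J\gamma(g(x))+1 .$$

All the $o_j$ of one layer are computed from $u(x)$ by a ReLU network of fixed depth $D$ with $T^{O(1)}$ bounded parameters. Multiply its weights by $\varsigma$, and the biases of its $i$-th layer by $\varsigma^i$. Its outputs become $\varsigma^Do_j$, and for a suitable $\varsigma=T^{-O(1)}$ its cost is at most $1/T$. For each layer, run one such network on extra constant channels, reading the backbone $D$ layers earlier. This gives property 3.

Use $\varsigma^Do_j$ as the offset of channel $j$. Choose $C_1$ so that $T^{-C_1}|g(x)|\le\varsigma^D\varepsilon r(x)$. The channels with $j\le J\gamma-1$ then contribute $v/J$ each, and their number lies between $J\gamma-2$ and $J\gamma$. At most two other channels contribute anything. This gives property 1. $\square$

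### A.3 Layers

A layer has input and output *ports* in $\mathbb K^{1+N}$, with basis $\mathbf e_0,\dots,\mathbf e_N$. A gate labelled by two vectors $(v,v')$ reads the input ports through $v^T$ and writes to the output ports along $v'$. At level $\gamma$, it adds $\gamma\,v'v^T$ to the *transfer matrix* of the layer. Consecutive layers are linked by
$$\Lambda=\mathrm{diag}(1,\delta,\dots,\delta).$$
Ports are only bookkeeping. The actual weight from a gate $(v,v')$ to a gate $(w,w')$ of the next layer is $w^T\Lambda v'$.

Let $Z=\{\pm1\}$ if $\mathbb K=\mathbb R$, and $Z=\{\pm1,\pm i\}$ otherwise. For $b\in\mathbb K$ put $[b]_\zeta=(\mathrm{Re}\,\bar\zeta b)_+$, so that $b=\sum_{\zeta\in Z}\zeta[b]_\zeta$.

An *end layer* has the gates $(\mathbf e_{j'},\zeta\mathbf e_j)$ for $0\le j,j'\le N$ and $\zeta\in Z$. With levels $[B_{jj'}]_\zeta$, it realizes any matrix $B$ whose entries have modulus at most $1$.

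An *inner layer* has these gates only for $j,j'\ge1$. In addition it has the gates
$$(s_m\mathbf e_0,\ s_m\mathbf e_0+\zeta\mathbf e_j)\qquad\text{and}\qquad(s_m\mathbf e_0+\zeta\mathbf e_j,\ s_m\mathbf e_0)\tag{1}$$
for $1\le j\le N$, $\zeta\in Z$ and $0\le m\le K=\lceil(2h+8)\log_2T\rceil$. Here $s_m=2^{-m/2}s_0$, normalized by $2N|Z|\sum_ms_m^2=1$. In particular $s_0$ lies between two positive constants.

**Lemma A.3.** *There is a constant $c_0\in(0,1)$ for which the following hold.*

1. *Let $B$ be a tame phase-invariant matrix with $p=B_{00}\in[0,1]$. Suppose that for $j,j'\ge1$,*
$$|B_{j0}|,|B_{0j}|\le c_0\min\{\sqrt p,1-p\},\qquad|B_{jj'}|\le1 .$$
*Then an inner layer with tame phase-invariant levels has a transfer matrix within $O(T^{-h-4})$ of $B$.*
2. *The weights between two inner layers have squared Frobenius norm $1+O(1/T)$. Next to an end layer, the squared norm is $O(1)$.*

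*Proof.* (1) Give the gates $(\mathbf e_{j'},\zeta\mathbf e_j)$ the levels $[B_{jj'}]_\zeta$. Let $\pi_m=(1-|m+\log_2p|)_+$, with $\pi_m=0$ at $p=0$. Give the two gates in (1) the levels
$$\vartheta+\frac{\pi_m[B_{j0}]_\zeta}{s_m}\quad\text{and}\quad\vartheta+\frac{\pi_m[B_{0j}]_\zeta}{s_m},\qquad\text{where}\quad\vartheta=p-\sum_{m,j,\zeta}\pi_ms_m\big([B_{j0}]_\zeta+[B_{0j}]_\zeta\big).$$
These levels are tame because $2^K=T^{O(1)}$.

If $\pi_m>0$, then $s_m/\sqrt p$ lies between two positive constants. So the sum subtracted in $\vartheta$ is $O(c_0p)$. The terms added to $\vartheta$ are $O(c_0\min\{1,(1-p)/\sqrt p\})=O(c_0(1-p))$. For small $c_0$, all levels therefore lie in $[0,1]$.

The $(0,0)$ entry of the transfer matrix is exactly $p$. Since $\sum_\zeta\zeta=0$, the $(j,0)$ and $(0,j)$ entries are those of $B$ multiplied by $\sum_m\pi_m\in[0,1]$. This sum equals $1$ when $p\ge2^{-K}$. Otherwise those entries of $B$ are at most $2^{-K/2}\le T^{-h-4}$. The remaining entries are exact.

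(2) The weight matrix is $I_0O_0^T+\delta\sum_{j\ge1}I_jO_j^T$, where $I_j$ and $O_j$ list the $j$-th entries of the reading and writing vectors of the gates. In an inner layer, $|I_0|=|O_0|=1$. For $j\ge1$ we have $|I_j|^2,|O_j|^2=O(K)$, and $I_j\perp I_0$ because $\sum_\zeta\zeta=0$. The squared norm is therefore $1+O(\delta^2K^2)=1+O(1/T)$. In an end layer all these vectors have norm $O(1)$, which gives the last claim. $\square$

### A.4 Blocks

**Lemma A.4.** *There is a constant $C_2$ with the following property. Let $0<\rho,\rho'\le T^{-C_2}$ satisfy $|\log(\rho'/\rho)|\le\sqrt T$. Then there is a block of $T$ layers which, for every $x\in\Omega$ and every $y\in\mathbb K^N$ with $|y-g(x)|\le|g(x)|$, sends $\rho y$ to some $\rho'y'$ with*
$$|y'-g(x)|\le|y-g(x)|+|g(x)|/T .$$
*The block is written to and read from through matrices of norm $O(1)$. It adds $O(1)$ to $\|\theta\|_0^2$. Its cost on frequency $t$ is at most*
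$$\mu_t\big(T+2h\log T+2\log(\rho'/\rho)\big)+O(\log\log T).$$

*Proof.* If $g(x)=0$, every gate input and output is zero. Otherwise let $z=g(x)/|g(x)|$.

*Transfer matrices.* Using Lemma A.1, put $\beta_\ell=(G_\ell-a_\ell\overline{a_{\ell+1}})/\delta$. For $1\le\ell<T$ define
$$w_\ell=\big(a_\ell,\ |\beta_\ell|^{1/2}z\big),\qquad w'_{\ell+1}=\big(a_{\ell+1},\ \overline{\beta_\ell}\,|\beta_\ell|^{-1/2}z\big),$$
where the second components are zero if $\beta_\ell=0$. Then
$$(w'_{\ell+1})^*\Lambda w_\ell=G_\ell .$$
Set $w_1'=w_T=(0,z)$ and $B_\ell=c_\ell w_\ell(w'_\ell)^*$, with scalars $c_\ell$ chosen as follows.

For $1<\ell<T$, let $b=\max\{|\beta_{\ell-1}|,|\beta_\ell|\}^{1/2}$ and $c_\ell=(1+b/c_0)^{-2}$. Then $\sqrt{c_\ell}\,b\le c_0$ and $c_\ell b\le c_0(1-c_\ell)$. So $B_\ell$ satisfies Lemma A.3, with $p=c_\ell|a_\ell|^2$. At most $4h$ of these $c_\ell$ differ from $1$, and $b^2\le3h$. Their product is therefore bounded below by a positive constant.

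For the two ends, take $c_1=1/(1+3h)$ and
$$c_T=\frac{c_*\delta^{2h}}{c_1\cdots c_{T-1}\,G_1\cdots G_{T-1}} .$$
By Lemma A.1, a small constant $c_*>0$ makes $|c_T|\le1/(1+3h)$. Then $B_1$ and $B_T$ are realized by end layers.

All the $B_\ell$ are tame and phase-invariant. The products $B_j\Lambda B_{j-1}\cdots\Lambda B_i$ telescope to $c_i\cdots c_j\,G_i\cdots G_{j-1}\,w_j(w_i')^*$, so they are uniformly bounded. In particular,
$$B_T\Lambda\cdots\Lambda B_1\,(0,y)=c_*\delta^{2h}\,(0,zz^*y).$$

*Errors.* Multiply every link by $\lambda>0$, where $\lambda^{T-1}=\rho'/(\rho c_*\delta^{2h})$. Write the input of layer $\ell$ as $\rho\lambda^{\ell-1}v_\ell$, with $v_1=(0,y)$.

As long as the amplitude condition of Lemma A.2 holds, layer $\ell$ sends $v_\ell$, in this normalization, to $B_\ell v_\ell$ plus an error of norm
$$O(K/J+T^{-h-4})\,|v_\ell|\le T^{-h-3}|v_\ell| .$$
Since the partial products are bounded, induction gives $|v_\ell|=O(|y|)$. The amplitude condition holds at each step of this induction if $C_2$ is large, because $\rho\lambda^{\ell-1}\le\max\{\rho,\rho'/(c_*\delta^{2h})\}$.

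The errors sum to $O(T^{-h-2}|y|)$. Reading the last $N$ output ports therefore gives $\rho'y'$ with
$$y'=zz^*y+O\big(T^{-h-2}\delta^{-2h}|y|\big).$$
The error term is at most $|g(x)|/T$ for large $T$. Also $|zz^*y-g(x)|\le|y-g(x)|$, since $zz^*$ is an orthogonal projection that fixes $g(x)$.

*Cost.* We have
$$(T-1)\log\lambda=\log(\rho'/\rho)+h\log T+O(\log\log T)=O(\sqrt T).$$
By Lemma A.3, the cost on frequency $t$ is at most
$$\mu_tT\lambda^2+O(1)=\mu_t\big(T+2(T-1)\log\lambda\big)+O(1).\qquad\square$$

### A.5 Proof of Theorem 3.3

*Exact decoding.* For a small constant $\eta>0$, consider the invariant compact polyhedron
$$P=\{(x,y):x\in\Omega,\ \|y_i-g_i(x)\|_*\le\eta\|g_i(x)\|_*\text{ for all }i\}.$$
Suppose $(x,y),(x',y)\in P$ and $u(x)=u(x')$. Take $j$ as in (i). Then for every $i$,
$$\|(\omega^{jt_i}-1)g_i(x)\|_*\le2\eta\|g_i(x)\|_* .$$
There are finitely many $n$-th roots of unity, so for small $\eta$ this forces $g(\tau^jx)=g(x)$. By (ii), $f(x')=f(x)$. Lemma D.1 now gives one fixed CNN that maps $(u(x),y)$ to $f(x)$ for all $(x,y)\in P$.

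*Assembly.* A *plain layer* multiplies all carrier coordinates by a common factor in $(0,2]$. It uses a bounded bias to keep the pre-activations nonnegative, so it costs $O(1)$.

Take $C_2$ large enough for all carriers. Put $T_1=\lceil\log^3L\rceil$, $\rho_1=T_1^{-C_2}$ and $\rho_2=L^{-C_2}$. The network runs the following stages, for all carriers in parallel.

1. A fixed CNN computes $(u,g)$, with constant offsets that make the carrier channels nonnegative.
2. Then $D$ plain layers reduce the carrier amplitude to $\rho_1$.
3. A block of $T_1$ layers takes the amplitude from $\rho_1$ to $\rho_2$.
4. A block of $T_2$ layers keeps it at $\rho_2$.
5. A block of $T_1$ layers returns it to $\rho_1$.
6. Then $O(\log\log L)$ plain layers restore the amplitude to $1$.
7. The fixed decoder is applied.

Choose $T_2$ so that the total depth is $L$. The final relative error in each carrier is at most $2/T_1+1/T_2$, so for large $L$ the decoder returns exactly $f(x)$.

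The terms $\log(\rho'/\rho)$ from stages 3 and 5 cancel. Carrier $i$ therefore costs at most
$$\mu_{t_i}\big(2T_1+T_2+2(N_i-1)\log T_2\big)+O(\log\log L)\le\mu_{t_i}\Phi_L(N_i)+O(\log\log L).$$
The backbone costs at most $\mu_0kL$. Everything else costs $O(\log\log L)$. $\square$

**Remark A.5.** If all $N_i=1$, the error in Theorem 3.3 can be taken to be $O(1)$. Use $T=L-O(1)$ plain layers, with amplitude $\rho_\ell=1/\min\{\ell,T+1-\ell\}$ and bias $O(\rho_\ell)$ in layer $\ell$. Then $\sum\rho_\ell^2=O(1)$. Also $\sum(\rho_{\ell+1}/\rho_\ell)^2=T+O(1)$, because $(\frac j{j+1})^2+(\frac{j+1}j)^2=2+O(j^{-2})$.

## B. Lower Bound on the Representation Cost

### B.1 The Constant Frequency

Part 1 of Theorem 3.4 is the Jacobian argument of Jacot (2023a), restricted to $\Omega_-$. On constant inputs the CNN is a fully connected network with weights $A_\ell^{(0)}$.

Fix a simplex in $\Omega_-$ on which $f$ is affine of rank $k^-$. The activation pattern is constant on a relatively open part of it. So the linear part of $Mf$ on this simplex is a restriction of $A_L^{(0)}D_{L-1}\cdots D_1A_1^{(0)}$, for diagonal $0/1$ matrices $D_\ell$.

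The product of the top $k^-$ singular values is submultiplicative. Hence $\prod_\ell\prod_{i\le k^-}s_i(A_\ell^{(0)})$ is at least a positive constant. The inequality $s^2\ge1+2\log s$ finishes the proof. $\square$

### B.2 The Excess Cost

We turn to part 2. Let $Q$ be the projection onto the frequencies in $\mathcal F$. For $x\in X$, all activations are $d$-periodic. For $d$-periodic signals $y,y'$,
$$\langle Qy,Qy'\rangle=\frac{d'}{2d}\sum_{j=0}^{d/d'-1}\langle y-\tau^{jd'}y,\ y'-\tau^{jd'}y'\rangle .$$
The ReLU commutes with $\tau$ and satisfies $(\sigma(a)-\sigma(b))^2\le(\sigma(a)-\sigma(b))(a-b)$. It follows that
$$\|Q\sigma(y)\|^2\le\langle Q\sigma(y),Qy\rangle .\tag{2}$$

As in Section 4, write $A_\ell Q=s_\ell U_\ell V_\ell^T+E_\ell$. Here $s_\ell$ is the top singular value among the blocks in $\mathcal F$, attained at frequency $t_\ell$. Let $\delta_\ell^2$ be the sum of the squares of all the other singular values of these blocks. Then
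$$E_\ell V_\ell=0,\qquad U_\ell^TE_\ell=0,\qquad\|E_\ell\|_{\rm op}\le\delta_\ell\le\|E_\ell\|_F\le\sqrt2\,\delta_\ell .$$

Write the left side of the claimed inequality as $\mu_{[d]}(L+\Delta)$, and put $\pi_\ell=\mu_{t_\ell}/\mu_{[d]}-1\ge0$. Then
$$\Delta\ge\sum_\ell\big(s_\ell^2-1+\delta_\ell^2+\pi_\ell s_\ell^2\big).$$

For $x\in X$, let $\nu_\ell=\|Q\alpha_\ell(x)\|$ for $\ell<L$, and let $\nu_L=\|QMf(x)\|>0$. By (2), $\nu_\ell\le\|Qy_\ell(x)\|\le s_\ell\nu_{\ell-1}$. So all $\nu_\ell$ and $s_\ell$ are positive, and
$$\kappa_\ell(x)=\frac{\nu_\ell}{s_\ell\nu_{\ell-1}}\in(0,1].$$
Define the nonnegative quantities
$$\epsilon_\ell(x)=(s_\ell-1)^2+\delta_\ell^2+\pi_\ell s_\ell^2+2\log\frac1{\kappa_\ell(x)} .$$
We have $\prod_\ell s_\ell\kappa_\ell=\nu_L/\nu_0$. Combining this with $(s-1)^2+2\log s\le s^2-1$, the inequality behind the weight bottleneck of Jacot (2023b), gives
$$\sum_\ell\epsilon_\ell(x)\le\Delta+2\log\frac{\|Qx\|}{\|QMf(x)\|}.\tag{3}$$

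By Lemma D.2, choose a compact invariant $X_0\subset X$ with the same genus as $X$, and fix $x_0\in X_0$. By compactness there is a constant $C_0$ such that $\Delta'=\Delta+C_0$ satisfies
$$1+\sum_\ell\epsilon_\ell(x)\le\Delta'\qquad\text{for all }x\in X_0.\tag{4}$$

### B.3 Each Zero Is Paid for Twice

Call a pair of layers $(\ell,\ell+1)$ *$\epsilon$-good* if $\epsilon_\ell(x_0)+\epsilon_{\ell+1}(x_0)\le\epsilon$.

**Lemma B.1.** *There is a constant $\epsilon_*>0$ with the following property. If $(\ell,\ell+1)$ is $\epsilon$-good and $\epsilon\le\epsilon_*$, then $t_{\ell+1}$ has order $d$. Moreover, every $x\in X$ with $V_{\ell+1}^T\alpha_\ell(x)=0$ satisfies*
$$\kappa_\ell(x)\le12\sqrt\epsilon,\qquad\kappa_{\ell+1}(x)\le2\delta_{\ell+1}.$$

*Proof.* For small $\epsilon_*$, both layers have $s\ge\frac12$ and $\delta/s\le2\sqrt\epsilon$. There are finitely many prices, so $\pi_{\ell+1}\le4\epsilon$ forces $\pi_{\ell+1}=0$. Hence $t_{\ell+1}$ has order $d$.

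If $V_{\ell+1}^T\alpha_\ell(x)=0$, then $Qy_{\ell+1}(x)=E_{\ell+1}Q\alpha_\ell(x)$. This gives the bound on $\kappa_{\ell+1}$.

For the bound on $\kappa_\ell$, normalize by setting
$$y=\frac{Qy_\ell}{s_\ell\nu_{\ell-1}},\qquad\alpha=\frac{Q\alpha_\ell}{s_\ell\nu_{\ell-1}} .$$
At every input in $X$ we have $\|y\|\le1$, $\|\alpha\|=\kappa_\ell$ and $\mathrm{dist}(y,\mathrm{Im}\,U_\ell)\le2\sqrt\epsilon$.

*The two layers are aligned.* Evaluate at $x_0$, where $\kappa_\ell^2,\kappa_{\ell+1}^2\ge1-\epsilon$. By (2),
$$\|y-\alpha\|^2\le\|y\|^2-\|\alpha\|^2\le\epsilon .$$
Let $\alpha_\perp$ be the component of $\alpha$ orthogonal to $\mathrm{Im}\,V_{\ell+1}$. Then
$$(1-\epsilon)\|\alpha\|^2\le s_{\ell+1}^{-2}\|A_{\ell+1}\alpha\|^2\le\|\alpha\|^2-(1-4\epsilon)\|\alpha_\perp\|^2,$$
so $\|\alpha_\perp\|\le2\sqrt\epsilon$. The projection of $y$ onto $\mathrm{Im}\,U_\ell$ thus has norm at least $\frac12$ and lies within $5\sqrt\epsilon$ of $\mathrm{Im}\,V_{\ell+1}$.

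The quadratic form $w\mapsto\mathrm{dist}(w,\mathrm{Im}\,V_{\ell+1})^2$ is invariant under $\tau$. The space $\mathrm{Im}\,U_\ell$ is either a line or a plane that $\tau$ rotates by an angle outside $\pi\mathbb Z$. On this space the form is therefore a multiple of $\|w\|^2$. Hence
$$\mathrm{dist}(w,\mathrm{Im}\,V_{\ell+1})\le10\sqrt\epsilon\,\|w\|\qquad\text{for all }w\in\mathrm{Im}\,U_\ell .$$

*Conclusion.* Now evaluate at $x$. Here $y$ lies within $12\sqrt\epsilon$ of $\mathrm{Im}\,V_{\ell+1}$, and $\alpha$ is orthogonal to that space. By (2), $\|\alpha\|^2\le\langle\alpha,y\rangle\le12\sqrt\epsilon\,\|\alpha\|$. $\square$

### B.4 Proof of Theorem 3.4, Part 2

For $h=0$ the claim follows from $\Delta'\ge1$. Assume $h\ge1$.

Suppose we have $h$ disjoint $\epsilon$-good pairs $(\ell_i,\ell_i+1)$, with $\epsilon\le\epsilon_*$. The $h$ scalar functions $V_{\ell_i+1}^T\alpha_{\ell_i}$ are continuous, and $\tau$ multiplies each of them by a primitive $d$-th root of unity. Since $h<\mathrm{gen}_d(X_0)$, they have a common zero $x\in X_0$. Applying (4) and Lemma B.1 at this point gives
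$$\Delta'\ge\sum_{i=1}^h2\log\frac1{24\sqrt\epsilon\,\delta_{\ell_i+1}} .\tag{5}$$

Take $\epsilon=4\Delta'/L$. If $\epsilon>\epsilon_*$, then $\Delta'>\epsilon_*L/4$ and we are done. Otherwise, by (4), at most $L/4$ of the pairs $(1,2),(3,4),\dots$ fail to be good. So $h$ disjoint good pairs exist for large $L$. Since $\delta_{\ell_i+1}\le\sqrt\epsilon$, inequality (5) gives
$$\Delta'\ge2h\log\frac L{96\Delta'} .$$
Hence either $\Delta'\ge2h\log L$, or $\Delta'\ge2h\log L-2h\log(192h\log L)$. Both imply the claim. $\square$

## C. Proof of the Bottleneck Structure

We prove Theorem 4.1 using Appendix B with $(d,d')=(n,1)$.

**1.** We have $\|A_\ell Q-U_\ell V_\ell^T\|_F^2\le2(s_\ell-1)^2+2\delta_\ell^2\le2\epsilon_\ell(x_0)$. Sum over $\ell$ and use (4).

**2.** The $\ell$-th term of the sum is at most $\min\{1,\delta_\ell^2/(s_\ell\kappa_\ell(x))^2\}$. If $\epsilon_\ell(x)\le\frac14$, then $s_\ell\ge\frac12$ and $\kappa_\ell(x)^2\ge\frac34$, so the term is at most $\frac{16}3\epsilon_\ell(x)$. Otherwise it is at most $4\epsilon_\ell(x)$. Now use (3).

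**3.** Let $h=N-1$ and $\epsilon=\log^2L/L$. Since $\Delta'=O(\log L)$, the pair $(\ell-1,\ell)$ is $\epsilon$-good for all but $O(L/\log L)$ values of $\ell$. For these layers $\|E_\ell\|_F\le\sqrt{2\epsilon}$, which gives the upper bound.

Suppose $2h$ of these layers had $\delta_\ell<L^{-1/2-\eta}$. Then $h$ of them have the same parity, so their pairs are disjoint. Inequality (5) gives $\Delta'\ge(2h(1+\eta)-o(1))\log L$, which contradicts the hypothesis. $\square$

## D. Auxiliary Lemmas

These are standard facts of PL topology (Rourke & Sanderson, 1972; Bredon, 1972, Section III.1). Invariant compact polyhedra have invariant triangulations, compatible with any given invariant subpolyhedron.

**Lemma D.1.**

1. *A PL map on a compact polyhedron extends to a PL map on the ambient space. If the map is equivariant, the extension can be chosen equivariant. Every TEPL map is computed by a CNN with pooling $M$.*
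2. *Let $\pi,\phi$ be PL maps on a compact polyhedron $P$, with $\phi$ constant on the fibers of $\pi$. Then $\phi=\phi'\circ\pi$ for a PL map $\phi'$, which is equivariant if $\pi$ and $\phi$ are.*
3. *An invariant compact polyhedron $P$ has an invariant PL map to $\mathbb R^{2\dim P+1}$ that separates its orbits.*

*Proof.* (1) Triangulate a large box so that the polyhedron is a subcomplex in its interior and the map is affine on its simplices. Send the remaining vertices to $0$, interpolate, and extend by $0$. Averaging over translations restores equivariance.

Every PL map is a ReLU network (Arora et al., 2018, Theorem 2.1). Following Wen & Jacot (2024), run the network for one output pixel on every translate of the input. Its first layer is a convolution and the others act pixelwise. The pooling is cancelled by taking $W_\ell=M^{-1}A_\ell$ and rescaling the biases.

(2) The set $(\pi,\phi)(P)$ is a finite union of polytopes, and it is the graph of a function $\phi'$ on $\pi(P)$. A function with compact graph is continuous. A polytope that is a graph is the graph of an affine map. Equivariance follows from the uniqueness of $\phi'$ on $\pi(P)$.

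(3) After two barycentric subdivisions, the orbit space is a simplicial complex of dimension $\dim P$ and the quotient map is simplicial. Placing its vertices in general position embeds it in $\mathbb R^{2\dim P+1}$. $\square$

**Lemma D.2.** *Let $Y'\subsetneq Y\subset\Omega$ be invariant compact polyhedra, let $X=Y\setminus Y'$, and let $1<d\mid n$.*

1. *Some compact invariant $X_0\subset X$ has $\mathrm{gen}_d(X_0)=\mathrm{gen}_d(X)$.*
2. *Suppose $d$ divides the period of every point of $X$. Then $N=\mathrm{gen}_d(X)$ is finite. For each frequency $t$ of order $d$, some carrier of frequency $t$ and size $N$ has no zero on $X$.*

*Proof.* (1) Take the barycentric subdivision of an invariant triangulation of $(Y,Y')$. Let $X_0$ be the union of the simplices that miss $Y'$. Since $Y'$ is a full subcomplex, barycentric coordinates write each $x\in X$ as
$$x=\lambda x_0+(1-\lambda)y',\qquad x_0\in X_0,\quad y'\in Y',\quad0<\lambda\le1,$$
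where the second term is absent if $\lambda=1$. The map $x\mapsto x_0$ is a continuous equivariant retraction. So $X$ and $X_0$ have the same genus.

(2) The vertices of any one simplex lie in distinct orbits. Give each orbit of vertices in $X_0$ its own coordinate, and choose a representative $v$. Send $\tau^jv$ to $\omega^{jt}$ times the corresponding basis vector. This is well defined because $d\mid\mathrm{per}(v)$. The affine interpolation has no zero, so $N<\infty$.

Now take a continuous $\psi:X_0\to\mathbb K_t^N\setminus\{0\}$ with $\psi(\tau x)=\omega^t\psi(x)$. Replace it by its affine interpolation on a fine invariant subdivision, which still has no zero. Define $g(x)=\lambda\psi(x_0)$ on $X$, and $g=0$ on $Y'$. This map is equivariant and affine on each simplex of the induced join subdivision of $Y$. Extend it to $\Omega$ by Lemma D.1. $\square$
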